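# Parallel Oracle Complexity of Leximin Core Payments: Two Rounds per Winner for Deterministic Exact Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

The bidder-leximin-optimal (BLO) rule picks the leximin-best core outcome of a combinatorial auction. With $k$ winners, the exact algorithm of Cheng et al. has a guarantee of $k(k+1)/2$ consecutive winner determination calls, whereas the $k$ calls behind VCG payments can run simultaneously. We study how far parallel calls can shorten the BLO computation when the bids are accessible only through winner determination on truncated bids. We give a deterministic exact algorithm with $2k$ rounds of at most $k^2$ calls, and prove that the constant 2 is optimal. On rational bids of unrestricted precision, every deterministic exact algorithm needs $(2-o(1))k$ rounds, even with $2^{o(k)}$ calls per round. Moreover, randomized algorithms with polynomially many calls per round need $\Omega(k/\log k)$ rounds to find a core outcome that gives each winner a $1000/k$ fraction of his BLO utility. This holds for polynomially bounded integer bids, although a $1/k$ fraction takes one round.

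## 1 Introduction

Combinatorial auctions (CAs) let bidders bid on bundles of items, and are used to sell spectrum and advertising space. Core-selecting payment rules [Day and Raghavan, 2007] charge the winners enough that no coalition can offer the seller a better deal. Their running time is usually dominated by repeated solutions of the NP-hard winner determination problem. Pricing algorithms are therefore measured by their calls to an oracle for that problem.

To distribute the winners' utilities fairly, Cheng et al. [2023] introduced the bidder-leximin-optimal (BLO) rule. Once the $k$ winners are known, their algorithm WF-CGS-CR computes the BLO outcome with at most $k(k+1)/2$ further calls.

However, each of these calls waits for the previous one. An auctioneer with many processors cares about the number of *rounds* of calls, and the Vickrey-Clarke-Groves (VCG) payments need only one. Water-filling freezes at least one winner per phase, so one might hope for $k$ rounds, or far fewer with massive parallelism.

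We show that the deterministic answer is two rounds per winner. Throughout, an algorithm sees the bids only through winner determination on truncated bids, as WF-CGS-CR does. Our contributions are listed below, and all proofs are in the appendix.

1. We give a deterministic algorithm that computes the exact BLO outcome of any CA in $2k$ rounds of at most $k^2$ calls.
2. We prove a matching lower bound. For every $\varepsilon>0$ there is $\kappa>0$ such that, for large $k$, deterministic exact algorithms with $2^{\kappa k}$ calls per round need more than $(2-\varepsilon)k$ rounds. The hard instances use rational bids of unrestricted number and precision.
3. We show that randomization, approximation and small bids together save at most a logarithmic factor when each round has polynomially many calls. With integer bids of at most $k^3$, finding a core outcome that gives each winner $1000/k$ of his BLO utility takes $\Omega(k/\log k)$ rounds.

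## 2 Related Work

Core constraint generation was introduced by Day and Raghavan [2007] and accelerated by Bünz et al. [2015]. Niazadeh et al. [2022] formalized the truncated-bid oracle that we use. They find an $\epsilon$-approximately Pareto optimal core outcome for $n$ bidders with $O(n\log(n/\epsilon))$ calls. The search in WF-CGS-CR is a Newton method in the sense of Dinkelbach [1967]. More recently, Hartman et al. [2024] reduced leximin lotteries to utilitarian optimization, and Maniyar [2026] studied Lorenz-dominant core payoffs. We know of no published lower bound on the rounds needed for BLO pricing.

Parallel oracle lower bounds go back to Karp et al. [1988] and Nemirovski [1994]. Garg and Psomas [2023] studied parallel fair division with explicit input. The closest result to ours is that of Chakrabarty et al. [2022]: minimizing a submodular function on $n$ elements with polynomially many value queries takes $\Omega(n/\log n)$ rounds. We borrow their idea of placing a scaled-down instance behind a secret set. Their oracle evaluates a single set, whereas ours optimizes over all sets, so their bound does not transfer. Their bound also falls with the logarithm of the number of queries per round, while our deterministic bound keeps its leading constant up to $2^{o(k)}$ queries.

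Two other ingredients have precedents. The addresses in Lemma 6 resemble the cheat sheets of Aaronson et al. [2016]. Theorem 3 replaces an optimization query by a few value queries, a technique used by Dobzinski et al. [2015].

## 3 Preliminaries

Each bidder $i\in N$ reports a nonnegative valuation $v_i$ on bundles, with $v_i(\emptyset)=0$. Let $w(S)$ be the maximum social welfare of the bidders in $S$. Let $W$ be the winner set of an optimal allocation, and put $k=|W|$. We write $x(T)=\sum_{i\in T}x_i$, and $[\cdot]$ for the indicator of a condition.

The *core* consists of the utility vectors $\pi\ge0$ with
$$\pi(N\setminus S)\le w(N)-w(S)\qquad\forall S\subseteq N.$$
The *BLO outcome* $\pi^{BLO}$ is the core vector whose increasingly sorted entries are lexicographically largest. It is unique [Cheng et al., 2023].

**Definition 1 (Approximation).** An *$\alpha$-approximation* is a core vector $\pi$ with $\pi_i\ge\pi_i^{BLO}/\alpha$ for every $i$.

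### 3.1 Rounds of Winner Determination

**Definition 2 ($\mathcal{WD}$).** Given $p\in\mathbb R^N_{\ge0}$, the oracle $\mathcal{WD}$ returns the maximum social welfare and a winner set under the bids $\max(v_i(\cdot)-p_i,0)$. It never allocates a bundle of truncated value zero.

An algorithm is given $N$, $W$ and $w(N)$, and learns about the bids only through $\mathcal{WD}$. It has *width* $Q$ if it makes at most $Q$ calls per round, chosen from the answers of earlier rounds. The truncations are arbitrary, and other computation is free. The algorithm must work however the oracle breaks ties.

### 3.2 Packing Systems

A *system* on a finite ordered set $E$ is a family $\mathcal T\subseteq2^E$ with *capacities* $f(T)\ge0$, where $\emptyset\in\mathcal T$ and $f(\emptyset)=0$. It is *positive* if all other capacities are positive.

A vector $x\ge0$ is *feasible* if $x(T)\le f(T)$ for all $T\in\mathcal T$. A set is *tight* if equality holds. A *bottleneck* of $i$ is a tight set $T\ni i$ with $x_i=\max_{j\in T}x_j$. The following criterion is classical [Bertsekas and Gallager, 1992].

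**Lemma 1.** *If $x$ is feasible and every element has a bottleneck, then $x$ leximin dominates every other feasible vector.*

The *score* of $T$ at $p\in\mathbb R^E$ is $p(T)-f(T)$. A *query* to the system returns a set of maximum score and its capacity, with ties broken in colexicographic order. The next two lemmas translate between CAs and systems.

**Lemma 2.** *In any CA, losers have zero core utility. The winners' core vectors are the feasible vectors of the system*
$$\mathcal T=2^W,\qquad f(T)=w(N)-w(N\setminus T).$$
*For any $p\ge0$ and $U\subseteq W$, one call to $\mathcal{WD}$ yields a set of maximum score among the supersets of $U$, and its capacity.*

**Lemma 3.** *Given a positive system on $E$ and $V>0$, form a CA with item set $E$. Each bidder $i\in E$ bids $V$ for item $i$. One rival bidder places the XOR bids $\max(V|T|-f(T),0)$ on the sets $T\in\mathcal T$.*

*Then $W=E$, $w(N)=V|E|$, and the core consists of the feasible vectors with entries at most $V$. Each call to $\mathcal{WD}$ can be answered from one query to the system, by a rule depending only on $E$ and $V$.*

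Both lower bounds use these CAs and this rule for answering calls.

## 4 Round Complexity of the BLO Payment Rule

This section states our three results. The first replaces the quadratic bound on rounds by a linear one.

**Theorem 1.** *A deterministic algorithm of width $k^2$ computes the BLO outcome of every CA with $k$ winners in at most $2k$ rounds.*

The second shows that the leading constant cannot be improved.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $k$. No deterministic algorithm with width at most $2^{\kappa k}$ and at most $(2-\varepsilon)k$ rounds computes the BLO outcome of every CA with $k$ winners and rational bids. This holds even with $k$ items, single-minded winners and one loser.*

Thus the deterministic round complexity is $(2-o(1))k$ at every width between $k^2$ and $2^{o(k)}$. The third result allows randomization and approximation.

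**Theorem 3.** *Let $k$ be large and $Q\ge1$. Consider a randomized algorithm with width $Q$ and at most*
$$\frac{k}{50\lceil\log_2(Qk^2)\rceil}$$
*rounds. There is a CA with $k$ winners and $O(Qk^3)$ bids, all integers of at most $k^3$, on which it outputs a $(k/1000)$-approximation with probability less than $1/3$.*

Three simple algorithms put these lower bounds in context.

**Proposition 1.** *For every CA, the following can be computed deterministically:*

- *a $k$-approximation, in one round of width $k$;*
- *the BLO outcome, in one round of width $2^k$;*
- *a Pareto optimal core outcome, in $\lceil k/t\rceil$ rounds of width $2^t$, for any integer $t\ge1$.*

Hence the approximation factor in Theorem 3 and the exponent in Theorem 2 are optimal up to constants. Moreover, at width $2^{\kappa k}$, some Pareto optimal core outcome takes a constant number of rounds, while the leximin one takes almost $2k$.

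## 5 A Parallel Algorithm for the BLO Payment Rule

We keep the water-filling framework and replace its search subroutine. Let $A$ be the set of active winners and $\mu$ their current utility. Let $x^\lambda$ give $\lambda$ to the active winners and the fixed utilities to the frozen ones. In the system of Lemma 2, put
$$L_T(\lambda)=x^\lambda(T)-f(T),\qquad g(\lambda)=\max_{T\cap A\ne\emptyset}L_T(\lambda).$$
The function $g$ is convex, with slopes in $\{1,\dots,k\}$. Its root $\lambda^*$ is the next water level. For $\lambda\ge0$, applying Lemma 2 to each $U=\{i\}\subseteq A$ gives $g(\lambda)$ and a set attaining it with at most $k$ simultaneous calls.

Newton's method approaches $\lambda^*$ from above, through decreasing slopes. We approach it from below, through increasing slopes. A long search then ends with a large slope, and so freezes many winners.

**Algorithm 1: Parallel water-filling.** Start with $A=W$ and $\mu=0$. While $A\ne\emptyset$, run the following phase.

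1. Set $a=\mu$ and find a set $T$ attaining $g(a)$.
2. Let $\rho$ be the root of $L_T$, and evaluate $h=g(\rho)$. If $h=0$, freeze $T\cap A$ at $\rho$, set $\mu=\rho$, and end the phase.
3. In one round, evaluate $g$ at those points $\rho-h/j$, $j=1,\dots,k$, that exceed $a$. Replace $a$ by the largest of them with $g\le0$, and $T$ by a set attaining $g(a)$. Go to step 2.

**Lemma 4.** *If $g(\mu)\le0$, then every execution of step 3 in the phase finds a point and strictly increases $|T\cap A|$.*

## 6 Hard Instances for the BLO Payment Rule

Algorithm 1 alternates between measuring a scale and searching at that scale. The following example suggests why the two steps cannot be merged.

**Example 1.** Singletons have capacity $1/2$. Larger sets have capacity $(1/2-\eta)|T|$, for an unknown small $\eta>0$. Ask for the best set containing $i$ at the uniform level $\lambda$. The answer is $\{i\}$ if $\lambda<1/2-2\eta$, and the whole ground set if $\lambda>1/2-\eta$. Any finite list of levels misses the interval in between when $\eta$ is small enough. With such queries, it takes one round to learn $\eta$ and another to find a pair.

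### 6.1 Adversary for Exact Computation

We extend this effect to arbitrary queries and almost all winners. Fix the width $Q$. A set is *hidden* if it has maximum score at none of the queries asked so far.

**Definition 3 (Lock).** An *$(n,r,b)$-lock* is a strategy that answers any $r$ rounds of at most $Q$ queries on an ordered set $E$ of $n$ elements. It then exhibits a positive system with rational capacities, a vector $x\in[0,1]^E$ and a nonempty *key* $K\in\mathcal T$, such that:

- the answers were those of this system, and its sets have size at most $b$;
- $x$ is feasible and every element has a bottleneck;
- $K$ is tight and hidden.

Singletons of capacity 1 form an $(n,0,1)$-lock. Adding such singletons also *pads* any lock to more elements.

**Lemma 5.** *If a $(k,r,k)$-lock exists, no deterministic algorithm with width $Q$ and $r$ rounds computes the BLO outcome of all the CAs of Lemma 3 with $k$ winners and rational bids.*

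We build locks with two operations. The first runs two locks in series while keeping the sets small.

**Lemma 6.** *Suppose an $(n_1,r_1,b_1)$-lock and an $(n_2,r_2,b_2)$-lock exist. Let $\ell\ge2$ be an integer with $2^\ell>Qr_1$. Then there is a lock with parameters*
$$\bigl(n_1+n_2+2\ell,\ r_1+r_2,\ \max(b_1+1,\,b_2+\ell)\bigr).$$

The second takes a lock with small sets and gains almost two rounds per added element.

**Lemma 7.** *Let $\gamma\ge2$ and $t\ge1$ be integers, $s=\gamma t$ and $R=s-t$. Suppose that $2^t>2RQ$ and that an $(n,r,s)$-lock exists with $n\ge24\gamma s$. Then an $(n+s,\ r+2R,\ n+s)$-lock exists.*

Lemma 7 adds only a small fraction of the elements, and it creates large sets. Running many copies in series makes the sets small again relative to the ground set. Alternating the two operations drives the number of rounds per element close to 2, which proves Theorem 2.

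### 6.2 Distribution for Approximate Computation

For Theorem 3, the BLO utilities spell out a secret string that can be read only a few bits per round. Its last bits select one winner, whose utility is then amplified.

Let $h$ be the largest power of two with $22h\le k$. Put
$$n=h-1,\qquad q=\log_2(4h),\qquad d=\lceil\log_2(Qk^2)\rceil .$$
Let $\Sigma$ be the set of the $4h-1$ nonzero binary vectors indexed by the positions $n-q+1,\dots,n$. For $v\in\Sigma$, let $H_v=\{u\in\Sigma:\langle u,v\rangle\text{ is odd}\}$. Draw $\beta\in\{0,1\}^n$ uniformly, subject to its last $q$ bits forming a vector $\sigma\in\Sigma$.

The elements are $a_j^0,a_j^1$ for $1\le j\le n$, and $y_v^1,\dots,y_v^5$ for $v\in\Sigma$. We pad these $22h-7$ elements to $k$ with singletons of capacity 1. There are four other kinds of nonempty sets.

- **Windows.** Let $I_j=\{\max(1,j-d+1),\dots,j\}$. For $j\le n$ and $z\in\{0,1\}^{I_j}$, the set $\{a_i^{z_i}:i\in I_j\}$ has capacity $\sum_{i\in I_j}(i+1)-1+[z=\beta|_{I_j}]$.
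- **Links.** For $v\in\Sigma$ and $n-q<j\le n$, the set $\{y_v^1,a_j^{1-v_j}\}$ has capacity $h+j+1$.
- **Layers.** For $v\in\Sigma$ and $1\le t\le4$, the set $\{y_v^{t+1}\}\cup\{y_u^t:u\in H_v\}$ has capacity $(t+1)h+2th^2+e_t$, where $(e_1,e_2,e_3,e_4)=(1,h,h,h^2)$.
- **Budget.** The set $\{y_v^5:v\in\Sigma\}$ has capacity $21h^2$.

Only the windows depend on $\beta$.

**Lemma 8.** *The leximin vector of this system has entries at most $6h^2$, and gives $y^5_v$ the utility $5h+h^2[v=\sigma]$.*

Because of the budget, an algorithm that does not know $\sigma$ cannot give a large utility to every candidate $y_v^5$.

## 7 Conclusion

In the truncated-bid oracle model, deterministic exact BLO pricing takes $(2-o(1))k$ rounds at every width from $k^2$ to $2^{o(k)}$. At polynomial width, improving the one-round factor $k$ by a large constant already takes $\Omega(k/\log k)$ rounds, even with randomization.

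The constant 2 is proved for deterministic algorithms and unrestricted bid precision. For randomized algorithms, or for small integer bids, our bounds at polynomial width differ by a factor of order $\log k$. The lower bounds do not apply to algorithms that inspect the bids directly.

## Appendix A: Basic Facts

**Proof of Lemma 1.** Let $y\ne x$ be feasible. Put $D=\{i:x_i\ne y_i\}$ and $\theta=\min_{i\in D}\min(x_i,y_i)$.

Suppose $x_i=\theta$ for some $i\in D$. Then $y_i>x_i$, so a bottleneck of $i$ contains some $j$ with $y_j<x_j\le\theta$. This contradicts the choice of $\theta$.

Hence $x>\theta$ on $D$. The two vectors have the same entries below $\theta$, and $y$ has more entries equal to $\theta$. So $x$ leximin dominates $y$. ∎

**Proof of Lemma 2.** A loser $i$ has $w(N\setminus\{i\})=w(N)$, so $\pi_i=0$. By monotonicity of $w$, it suffices to keep the core constraints in which $S$ contains all losers. These form the stated system.

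Extend $p$ by zero to the losers, and let $\mathcal{WD}$ return the welfare $\omega$ and the winner set $B$. An optimal allocation for $S$ shows $w(S)-p(S)\le\omega$ for every $S$. Also $\omega\le w(B)-p(B)$, because the winning truncated bids are positive. So $B$ maximizes $w(S)-p(S)$, and it still does after all losers are added to it. Therefore $T=W\setminus B$ has maximum score, and that score is $\omega-w(N)+p(W)$. This determines $f(T)$.

To restrict to supersets of $U$, add $w(N)+1$ to $p_i$ for each $i\in U$. Since $0\le f\le w(N)$, inserting a missing element of $U$ then strictly raises the score. ∎

**Proof of Lemma 3.** By positivity, an allocation that gives items to the rival has welfare below $V|E|$. Hence $W=E$ and $w(N)=V|E|$. Optimizing over the rival's bundle gives, for $T\subseteq E$,
$$w(N)-w(N\setminus T)=\min_{U\in\mathcal T}\bigl(f(U)+V|T\setminus U|\bigr).$$
The core constraints thus imply $x(U)\le f(U)$ and $x_i\le V$. Conversely, these imply the core constraints, since $x(T)\le x(U)+x(T\setminus U)$.

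Consider a call that truncates the rival by $p_0$, and put $\bar p_i=\min(p_i,V)$ for $i\in E$. The welfare without the rival is $V|E|-\bar p(E)$. Accepting a positive truncated bid of the rival on $U$ changes it by $\bar p(U)-f(U)-p_0$. So query $\bar p$, and give the returned set to the rival exactly when its score exceeds $p_0$. In that case his truncated bid is positive, because $\bar p(U)\le V|U|$. Each remaining item $i$ goes to bidder $i$ if $p_i<V$. ∎

**Proof of Proposition 1.** The capacities of Lemma 2 are monotone, so applying that lemma with $p=0$ reveals $f(U)$. Thus $2^k$ calls reveal the whole core.

With $k$ calls we obtain $\pi_i=f(\{i\})/k$. This vector is feasible by monotonicity. It is a $k$-approximation because $\pi_i^{BLO}\le f(\{i\})$.

For the last item, split $W$ into $\lceil k/t\rceil$ blocks of size at most $t$, and start from $x=0$. For the next block $D$, one round reveals
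$$c(U)=\min_{T\supseteq U}\bigl(f(T)-x(T)\bigr)\qquad\forall U\subseteq D.$$
Add to $x$ a maximal vector $y\in\mathbb R_{\ge0}^D$ with $y(U)\le c(U)$ for all $U$. Feasibility is preserved, as $y(T\cap D)\le c(T\cap D)\le f(T)-x(T)$. Each $i\in D$ lies in some $U$ with $y(U)=c(U)$, and a set attaining $c(U)$ becomes tight. At the end every winner lies in a tight set, so $x$ is Pareto optimal. ∎

## Appendix B: The Algorithm

**Proof of Lemma 4.** On entering step 3 we have $a\le\lambda^*$, $L_T(a)=g(a)$ and $h>0$. Put $\Delta=\rho-\lambda^*>0$. The ratio $h/\Delta$ is the average slope of $g$ on $[\lambda^*,\rho]$. So $j=\lfloor h/\Delta\rfloor$ lies in $\{1,\dots,k\}$, and $\lambda=\rho-h/j$ satisfies $\lambda\le\lambda^*$.

By convexity, the slopes to the left of $\lambda^*$ are at most $h/\Delta$. They are integers, so they are at most $j$. Hence
$$g(\lambda)\ge-j(\lambda^*-\lambda)=j\Delta-h>-\Delta .$$
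On the other hand, $L_T$ has slope at least 1 and root $\rho$, so $L_T\le-\Delta$ on $(-\infty,\lambda^*]$. In particular $g(a)<g(\lambda)$, so $\lambda>a$.

Step 3 therefore selects a point $a'\in[\lambda,\lambda^*]$. A set $T'$ attaining $g(a')$ satisfies
$$L_{T'}(a')>-\Delta\ge L_T(a'),\qquad L_{T'}(a)\le L_T(a).$$
Thus $L_{T'}$ has the larger slope. ∎

**Proof of Theorem 1.** We maintain three properties between phases: $x^\mu$ is feasible, frozen utilities are at most $\mu$, and every frozen winner has a bottleneck consisting of frozen winners.

A phase ends with $\rho=\lambda^*\ge\mu$. Then $x^\rho$ is feasible, and the tight set $T$ is a bottleneck for all of $T\cap A$. So the properties persist, and Lemma 1 shows that the output is the BLO outcome.

Each step takes one round of at most $k^2$ calls. A phase that examines $m$ successive sets takes $2m$ rounds. By Lemma 4 it freezes at least $m$ winners. Summing over the phases gives at most $2k$ rounds. ∎

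## Appendix C: The Deterministic Lower Bound

Two changes to a system preserve all past answers and keep hidden sets hidden.

- **Raising.** Delete, or raise the capacities of, nonempty sets that were never returned. A strictly raised set becomes hidden.
- **Lowering.** Lower the capacities of nonempty hidden sets by sufficiently small amounts. This is possible because there are finitely many sets and past queries.

We also use **forwarding**. Let $(\mathcal T',f')$ be a system on $E'$, and let $Y$ be disjoint from $E'$. Consider the sets $Y\cup U$, $U\in\mathcal T'$, with capacities $C+\lambda|U|+\delta f'(U)$, where $\delta>0$. Their scores at $p$ are an increasing affine function of the scores of $U$ at $(p|_{E'}-\lambda)/\delta$, and colexicographic order is preserved. So one query to $(\mathcal T',f')$ finds the best of them. A lock can answer this query before its system is determined.

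All small parameters below are chosen rational.

**Proof of Lemma 5.** Run the algorithm against the lock, using Lemma 3 with $V=1$. By Lemma 1, $x$ is the BLO outcome of the resulting CA. Lowering $f(K)$ gives a second CA with the same answers, whose core excludes $x$. The algorithm is wrong on at least one of the two. ∎

**Proof of Lemma 6.** Mark the objects of the two locks by the indices 1 and 2. The ground set is the disjoint union $E_1\cup Z\cup E_2$, where $Z$ consists of $\ell$ pairs. An *address* is a subset of $Z$ with one element from each pair.

For the first $r_1$ rounds, use the following system.

| Sets | Capacity |
|---|---|
| $T\in\mathcal T_1$ | $f_1(T)$ |
| $T\cup\{z\}$, with $T\in\mathcal T_1$ and $z\in Z$ | $f_1(T)+2$ |
| $Y\cup U$, with $Y$ an address and $U\subseteq E_2$ of size at most $b_2$ | $2\ell+3\lvert U\rvert$ |

Forwarding $p|_{E_1}$ to the first lock finds the best set of the first row and, for each $z$, of the second. The third row is known. So we can return the best set overall.

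After these rounds, the first lock exhibits its system, $x^1$ and $K_1$. Since $2^\ell>Qr_1$, some address $Y^*$ occurs in no returned set. Every set $K_1\cup\{z\}$ is hidden. For each $z\notin Y^*$, lower its capacity by the same small $\eta\in(0,1)$.

Put $\delta=\eta/b_2$. Replace the sets with address $Y^*$ by the sets $Y^*\cup U$, $U\in\mathcal T_2$, with capacities
$$2\ell+3|U|+\delta f_2(U).$$
This is a raising, whichever system the second lock eventually exhibits. Answer the next $r_2$ rounds by forwarding to that lock. All other capacities are now known.

Finally, let $x$ equal $x^1$ on $E_1$, $2$ on $Y^*$, $2-\eta$ on $Z\setminus Y^*$, and $3+\delta x^2$ on $E_2$. The constraints of the first two rows hold, including the lowered ones, and so do those with address $Y^*$. Any other address $Y$ contains an element outside $Y^*$, so
$$x(Y\cup U)\le2\ell-\eta+3|U|+\delta b_2=2\ell+3|U|.$$
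Thus $x$ is feasible.

Elements of $E_1$ keep their bottlenecks. Each $z\in Z$ has the bottleneck $K_1\cup\{z\}$. An element of $E_2$ with bottleneck $U$ has the bottleneck $Y^*\cup U$.

The key is $Y^*\cup K_2$, which is tight. It is hidden in the first $r_1$ rounds because it was strictly raised, and in the others because $K_2$ is hidden. All entries of $x$ are at most 4. To bring them into $[0,1]$, run this strategy on $4p$ and divide the capacities and $x$ by 4. ∎

**Proof of Lemma 7.** Let $|E|=n+s$. We first play $R$ pairs of rounds on the family $2^E$, and then place the given lock behind a surviving set.

*The strategy.* We keep a level $\lambda>0$, initially $1/2$. Nonempty sets are *live* or *retired*, and initially all are live. Live sets are hidden and have capacity $\lambda|T|$. Retired sets keep the capacity they had on retirement. Reducing the level slightly is a lowering, so it preserves the past answers. A pair of rounds is played as follows.

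1. On receiving the first batch, reduce the level slightly to a value $\lambda_1$ that is not a coordinate of any query in the batch. Answer the queries. Retire every live set that has maximum score at one of them.
2. On receiving the second batch, reduce the level slightly to $\lambda_2<\lambda_1$, so that every coordinate $p_i<\lambda_1$ in this batch satisfies
$$(\lambda_1-\lambda_2)|E|<\lambda_1-p_i.\tag{1}$$
Answer and retire as before. Then reduce the level slightly once more.

After each pair, every retired set has capacity strictly above $\lambda|T|$.

*Which sets can retire.* The *pattern* of a query $p$ in either batch is $P=\{i:p_i\ge\lambda_1\}$. Call $T$ *$(u,v)$-close* if
$$|T\setminus P|\le u\quad\text{and}\quad|P\setminus T|\le v$$
for some pattern $P$ seen so far, or for $P=\emptyset$.

We claim that after $j$ pairs, every set that is not live is $(j,2j)$-close. For $j=0$ the only such set is $\emptyset$. Assume the claim for $j$. Let $\mathcal L_0\supseteq\mathcal L_1\supseteq\mathcal L_2$ be the live families before, between and after the next two rounds.

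Let $T\in\mathcal L_0\setminus\mathcal L_1$ be retired by a query with pattern $P$. If $T=P$, it is $(0,0)$-close. Otherwise, flip an element of $T\triangle P$. No coordinate of the query equals $\lambda_1$, so the resulting set would have a higher score if it were in $\mathcal L_0$. It is therefore outside $\mathcal L_0$, and is $(j,2j)$-close. It follows that every set outside $\mathcal L_1$ is $(j+1,2j+1)$-close.

Now let $T\in\mathcal L_1\setminus\mathcal L_2$ be retired by a query $p$ with pattern $P$. Again we may assume $T\ne P$, so one of two cases applies.

- There is $i\in T\setminus P$. If $T\setminus\{i\}$ were in $\mathcal L_0$, its capacity would be at most $\lambda_1(|T|-1)$, even if it retired in the first round. Its score would exceed that of $T$ by at least $\lambda_1-p_i-(\lambda_1-\lambda_2)|T|$, which is positive by (1). So $T\setminus\{i\}\notin\mathcal L_0$, and $T$ is $(j+1,2j)$-close.
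- There is $i\in P\setminus T$. If $T\cup\{i\}$ were in $\mathcal L_1$, its score would exceed that of $T$ by $p_i-\lambda_2>0$. So $T\cup\{i\}\notin\mathcal L_1$, and $T$ is $(j+1,2j+2)$-close.

This proves the claim. The first parameter grows by only one in two rounds, which is the source of the constant 2.

*A surviving set.* After $R$ pairs, draw a uniformly random $s$-subset $S$ of $E$. For a pattern with $|P|\le4s$,
$$\Pr\bigl[|S\cap P|\ge t\bigr]\le\binom st\Bigl(\frac{4s}{n}\Bigr)^t\le\Bigl(\frac{4e\gamma s}{n}\Bigr)^t<2^{-t}.$$
There are at most $2RQ<2^t$ patterns. So we can fix $S$ with $|S\setminus P|>R$ for every pattern of size at most $4s$. The same inequality holds for $P=\emptyset$.

Let $U\subseteq E\setminus S$ have size at most $s$. If $S\cup U$ were $(R,2R)$-close through $P$, then $|P|\le2s+2R\le4s$ and $|S\setminus P|\le R$. This is impossible, so all such sets $S\cup U$ are live.

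*The remaining rounds.* Choose $\delta>0$ with $\lambda+\delta\le1$ and $(\lambda+\delta)|T|\le f(T)$ for every retired $T$. Run the given lock on $E\setminus S$, and mark its objects by primes. Replace the live sets by the sets $S\cup U$, $U\in\mathcal T'$, with capacities $\lambda|S\cup U|+\delta f'(U)$. This is a raising. Answer $r$ more rounds by forwarding and comparing with $\emptyset$ and the retired sets.

Let $x=\lambda$ on $S$ and $x=\lambda+\delta x'$ elsewhere. It is feasible by the choice of $\delta$ and the feasibility of $x'$. The set $S$ is a bottleneck for its own elements. Every other element, with bottleneck $U$ in the given lock, has the bottleneck $S\cup U$. The key $S\cup K'$ is tight, and is hidden in all $2R+r$ rounds. ∎

**Proof of Theorem 2.** Put $\gamma=\lceil12/\varepsilon\rceil$, $c=24\gamma^2$ and $D=c+\gamma+1$. The sequence
$$\alpha_0=0,\qquad\alpha_{j+1}=\frac{c\,\alpha_j+2(\gamma-1)}{D}$$
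increases to $2(\gamma-1)/(\gamma+1)>2-\varepsilon/3$. Fix $J$ with $\alpha_J\ge2-\varepsilon/2$, and put
$$\kappa=\frac1{4cD^J},\qquad n_j=D^j\Bigl\lfloor\frac{k}{D^J}\Bigr\rfloor,\qquad\ell=\Bigl\lfloor\frac{n_0}{2c}\Bigr\rfloor .$$
Then $\ell=2\kappa k-O(1)$. For large $k$ and $Q\le2^{\kappa k}$, we have $\ell\ge2$ and $2^\ell>2kQ$.

We show by induction that an $(n_j,\alpha_jn_j,n_j)$-lock exists for $j\le J$. Singletons give the case $j=0$.

Given the lock for $j<J$, combine $c$ copies by Lemma 6, always adding the new copy as the second lock. The lemma applies because the number of rounds never exceeds $2cn_j\le2k$. The result lasts $c\alpha_jn_j$ rounds. It has at most $cn_j+2\ell c\le(c+1)n_j$ elements, and its sets have size at most $n_j+\ell+c\le2n_j$.

Pad it to $(c+1)n_j$ elements, and apply Lemma 7 with $t=n_j$. The hypotheses hold because
$$s=\gamma n_j\ge2n_j,\qquad(c+1)n_j\ge24\gamma s,\qquad2^t\ge2^\ell>2kQ\ge2RQ .$$
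The new lock has $Dn_j=n_{j+1}$ elements and lasts $c\alpha_jn_j+2(\gamma-1)n_j=\alpha_{j+1}n_{j+1}$ rounds. This completes the induction.

Since $n_J>k-D^J$, we have $\alpha_Jn_J\ge(2-\varepsilon)k$ for large $k$. Pad the last lock to $k$ elements and apply Lemma 5. ∎

## Appendix D: The Randomized Lower Bound

**Proof of Lemma 8.** Define $x$ by
$$\begin{aligned}
x(a_j^c)&=j+[c=\beta_j], & x(y_v^1)&=h+[v=\sigma],\\
x(y_v^2)&=2h+[v\notin H_\sigma], & x(y_v^3)&=3h+h[v=\sigma],\\
x(y_v^4)&=4h+h[v\notin H_\sigma], & x(y_v^5)&=5h+h^2[v=\sigma],
\end{aligned}$$
with value 1 on the padding. We verify the conditions of Lemma 1.

A window has load $\sum_{i\in I_j}(i+1)$ minus the number of disagreements between $z$ and $\beta$. So its constraint holds, and it is tight when there is at most one disagreement. The window on $I_j$ with $z_j=c$ that agrees with $\beta$ elsewhere is a bottleneck of $a_j^c$.

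A link has load $h+j+[v=\sigma]+[v_j\ne\sigma_j]\le h+j+1$. For every $v$, equality holds for some $j$. Since all $a$-elements have value at most $h$, this gives a bottleneck of $y_v^1$.

For $u,v\in\Sigma$ we have $|H_v|=2h$ and $|H_v\setminus H_u|=h[v\ne u]$. Also, $u\in H_v$ if and only if $v\in H_u$. Hence
$$[v\notin H_\sigma]+[\sigma\in H_v]=1,\qquad h[v=\sigma]+|H_v\setminus H_\sigma|=h .$$
The first identity shows that the layers with $t=1,3$ are tight. The second does so for $t=2,4$. As $x(y_u^t)\le(t+1)h\le x(y_v^{t+1})$, each layer is a bottleneck of its element $y_v^{t+1}$.

Finally, the budget has load $5h(4h-1)+h^2\le21h^2$. ∎

**Proof of Theorem 3.** Apply Lemma 3 with $V=6h^2$. The bids are integers of at most $Vk\le k^3$. Their number is at most $n2^d+O(k\log k)=O(Qk^3)$. The BLO outcome is the vector of Lemma 8.

By averaging, it suffices to bound the success probability of a deterministic algorithm over the random $\beta$. Since $h>k/44$, we have $n-q\ge k/50$ for large $k$. So the number $r$ of rounds satisfies $rd\le n-q$.

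*From queries to tests.* Let the *base system* be obtained by omitting the indicators from the window capacities. It does not depend on $\beta$, and the true system raises exactly $n$ of its capacities.

Given a query, rank the sets by base score, breaking ties colexicographically. One of the first $n+1=h$ sets is not raised, and it precedes all later sets in the true system too. So the answer is determined by which of these $h$ sets are raised. Each query can therefore be replaced by at most $h$ simultaneous *tests* of the form "is $z=\beta|_{I_j}$?". There are at most $rQh\le Qh^2$ tests in all.

*A run that ignores $\sigma$.* Consider a modified run. In round $\tau$, tests with $j>\tau d$ are answered "no", and the others are answered truthfully. If the answers become inconsistent with every possible secret, the run stops and outputs zero.

The tests of round $\tau$ then depend only on the first $(\tau-1)d$ bits of $\beta$. The output depends only on the first $rd\le n-q$ bits, so it is independent of $\sigma$.

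A test of round $\tau$ with $j>\tau d$ concerns $d$ positions after $(\tau-1)d$. Its true answer is "yes" with probability at most $2\cdot2^{-d}$, where the factor 2 accounts for conditioning on $\sigma\ne0$. Hence the true and modified runs differ with probability at most
$$2Qh^2\,2^{-d}\le\frac{2h^2}{k^2}\le\frac1{242}.$$

*The output.* An $\alpha$-approximation $\pi$ is nonnegative and satisfies $\sum_v\pi(y_v^5)\le21h^2$ and $\pi(y_\sigma^5)\ge h^2/\alpha$. A fixed vector meets these conditions for at most $21\alpha$ values of $\sigma$. For $\alpha=k/1000$, the modified run therefore succeeds with probability at most
$$\frac{21\alpha}{4h-1}\le\frac{7\alpha}{h}<0.308 .$$
The true run succeeds with probability less than $0.308+1/242<1/3$. ∎
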